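# Optimal Depth for Grid-based Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

GridCART and its boosted version GridGBDT are greedy tree learners that attain the minimax rate $n^{-1/(d+2)}$ for Lipschitz classification. The known guarantees require independent features with a smooth density, and trees of depth $n^{4/(d+2)}$ and $n^{5/(d+2)}$, respectively. This paper removes both distributional assumptions and, for $d\ge2$, determines the depth that each unmodified algorithm needs on the standard grid. For GridCART the answer is $\Theta(n^{1/(d+2)})$. At smaller depths $K$, its worst-case excess error with independent features is $\Theta(K^{-1/2})$. For GridGBDT the answer is $\Theta(\log n)$, so boosting reduces the required depth exponentially. Our guarantee uses quasi-polynomially many rounds at logarithmic depth, and polynomially many at depth $n^\varepsilon$. We also obtain rates for grid-based forests and for boosting with randomly shifted grids.

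**Keywords** Decision tree · Consistency · Tree depth · Influence · Weak learning · Gradient boosting

## 1 Introduction

A decision tree is usually grown from the root by taking, at each node, the cut with the largest gain (Breiman et al., 1984). Growth stops at a prescribed depth, which limits the size of the tree and the length of its rules. A greedy rule may spend many levels on cuts that barely help prediction, so it is hard to say how much depth an accurate tree needs.

Zheng et al. (2023, 2026) introduced GridCART, which fits a histogram classifier by a greedy rule based on Influence. Suppose that the conditional probability is Lipschitz and that the $d$ features are independent with smooth densities. Theorem 8 of Zheng et al. (2026) bounds the excess error at depth $K$ and grid size $h$ by

$$\mathcal O\left(\frac1{Kh^3}+h+\sqrt{\frac1{nh^d}}\right).\tag{1}$$

On the *standard grid* $h=\Theta(n^{-1/(d+2)})$, this gives the rate $n^{-1/(d+2)}$ at depth $\Omega(n^{4/(d+2)})$. Their Theorem 19 gives the same rate for GridGBDT at depth $\Omega(n^{5/(d+2)})$.

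The rate is minimax (Yang, 1999), so what can be improved is the assumptions and the depth. We improve both without changing the algorithms.

1. **GridCART.** The minimax rate holds for every feature distribution at depth $\mathcal O(n^{1/(d+2)})$. At smaller depths, $1/(Kh^3)$ can be replaced by $K^{-1/2}$, for independent features and for a class of dependent ones. A lower bound shows that both statements are sharp (Corollary 6 and Theorem 7).
2. **GridGBDT.** A greedy Influence tree of logarithmic depth is a weak learner for every target on the grid (Theorem 3). As a result, GridGBDT attains the minimax rate for every feature distribution at depth $\mathcal O(\log n)$. No number of rounds makes depth $o(\log n)$ sufficient (Theorems 9 and 10).
3. **Randomized ensembles.** The upper bounds for GridCART extend to GridForest. We also prove a nearly minimax rate for GridGBDT with random shifts, a case that Zheng et al. left open (Corollary 8 and Theorem 11).

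Section 2 discusses earlier work and Section 3 fixes notation. Section 4 establishes two properties of the Influence gain. Section 5 applies them to single trees and Section 6 to ensembles. Sections 7 and 8 give limitations and conclusions. All proofs are in the appendices.

## 2 Related Work

**Consistency of greedy trees:** Scornet et al. (2015) and Klusowski and Tian (2024) proved consistency of CART for additive targets. The oracle inequalities for covariance-driven trees (Zhang & Ma, 2026) and cyclic minimax trees (Zhang & Luo, 2025) also use additive comparators. Other rates assume sufficient impurity decrease (Chi et al., 2022; Mazumder & Wang, 2023; Xu, Cai, & Tan, 2026). Globally optimized trees need neither condition (Scott & Nowak, 2006; Xu, Ghosh, & Tan, 2026), but they are not greedy. Our Lemma 1 carries the total-variation argument of Klusowski and Tian over to non-additive comparators, using the coordinate-wise decomposition familiar from proofs of the Efron–Stein inequality.

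**Influence-based splitting:** Blanc et al. (2020) analyzed Influence splitting for Boolean functions, and Soltani Moakhar et al. (2026) treated general product distributions on binary features. The closest work is Zheng et al. (2026), whose algorithms we study. We take the use of total Influence as a potential from this line of work.

**End cuts:** Greedy rules are known to favor cuts near the boundary of a node (Breiman et al., 1984, Section 11.8; Ishwaran, 2015). Zhang and Luo (2025) illustrate the effect on sinusoidal targets. Our lower bound for GridCART uses it to hide a coarse signal behind a fine oscillation.

**Boosting:** General consistency theorems, such as that of Zhang and Yu (2005), assume a nearly optimal base learner in each round. A greedy tree need not provide one. Cai et al. (2020) and Hang et al. (2021) obtain rates for boosted histograms whose partitions ignore the labels. The step from weak learning to geometric convergence is classical (Mallat & Zhang, 1993), and our contribution is the weak-learning bound. The proof of Theorem 11 uses the operator form of $L_2$ boosting (Bühlmann & Yu, 2003).

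## 3 Preliminaries

**Setting:** We observe $n$ i.i.d. copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, with $d$ fixed. Let $P$ be the law of $X$, let $Q$ be the product of its marginals, and let $\eta(x)=\Pr[Y=1\mid X=x]$. We write $R$, $\hat R$ and $R^\star$ for the generalization, training and Bayes errors. Define the signed measure $\sigma(A)=\mathbb E[(2Y-1)\mathbb I\{X\in A\}]$, and let $\hat\sigma$ be its empirical version. Every classifier satisfies $R(f)=\mathbb EY-\int f\,d\sigma$, and the analogous identity holds for $\hat R$.

**Grid:** Each axis is divided into $N=1/h\ge2$ bins, and products of bins are called cells. Let $\hat\eta$ be the mean label in each cell, with value $1/2$ on empty cells. The histogram classifier is $g=\mathbb I\{\hat\eta>1/2\}$. Let $q$ be the product of the $d$ empirical distributions of bins.

A bin without samples affects no gain. We ignore its cells when speaking of maxima, constancy, adjacency or cell counts within a node. Every remaining cell has $q$-mass at least $n^{-d}$.

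**Gain:** For a node $t$, let $\mathbb E_t$, $\mathrm{Cov}_t$ and $\|\cdot\|_t$ be the expectation, covariance and $L^2$ norm under $q(\cdot\mid t)$. We omit the subscript at the root. Let $A_k$ average over coordinate $k$ within $t$.

A cut $(k,s)$ creates children $t_L,t_R$ of relative masses $w_L,w_R$. It is *proper* if both masses are positive, and improper cuts have gain zero. For a target $f$ defined on cells, let $\mu_L,\mu_R$ be its averages along coordinate $k$ in the two children. These are functions of the other coordinates. The regression gain of Zheng et al. (2026) equals

$$\delta_f(t,k,s)=w_Lw_R\|\mu_L-\mu_R\|_t^2,\qquad\text{and we set}\quad\delta_f(t)=\max_{k,s}\delta_f(t,k,s).$$

For the target $g$ and an impurity function $G:[0,1]\to[0,1]$, their classification gain is

$$\mathbb E_t\big[G(A_kg)-w_LG(\mu_L)-w_RG(\mu_R)\big]\ \ge\ \alpha\,\delta_g(t,k,s),\tag{2}$$

where $\alpha>0$ is the strong concavity constant of $G$. For the Gini index $G(x)=4x(1-x)$, equality holds with $\alpha=4$. Ties may be broken arbitrarily.

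**Algorithms:** *GridCART* splits each leaf that has mixed labels by maximizing (2), for $K$ levels. It labels the leaves by a majority vote of their samples. We call the result $T_K$.

The *regression tree* for $f$ splits each leaf on which $f$ is not constant by maximizing $\delta_f$, for $K$ levels. It predicts $\mathbb E_tf$ on leaf $t$, so it is an orthogonal projection of $f$ in $L^2(q)$.

*GridGBDT*, in the form analyzed by Zheng et al., starts from the mean label $F_0$. Round $j$ fits a regression tree $U_j$ to $\rho_j=\hat\eta-F_{j-1}$ and sets $F_j=\mathrm{clip}_{[0,1]}(F_{j-1}+\nu U_j)$, where $\nu\in(0,1]$. The output is $\hat f_M=\mathbb I\{F_M>1/2\}$.

**Definition 1** *(Variation)* Write $\psi(s,y)$ for a function with coordinate $k$ equal to $s$ and the others equal to $y$. Let

$$V_k(\psi)=\sup\sum_i|\psi(s_{i+1},y_i)-\psi(s_i,y_i)|,\qquad V(\psi)=\sum_{k=1}^dV_k(\psi),$$

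where the supremum is over finite increasing sequences $(s_i)$ and arbitrary $(y_i)$. The same definition applies to functions of cells.

An $L$-Lipschitz function has $V\le dL$. We use the following assumptions only where stated.

**Assumption 1** The function $\eta$ is $L$-Lipschitz.

**Assumption 2** The law $P$ has a bounded density $\lambda$ with respect to $Q$, and $V(\lambda)<\infty$.

Independent features satisfy Assumption 2 with $\lambda=1$, whatever their marginals. So does any distribution with a Lipschitz copula density and continuous marginals.

## 4 Two Properties of the Influence Gain

The proof of (1) asks the tree to reproduce $g$ on most cells. This is more than prediction requires, since many disagreements with $g$ occur where $\eta$ is close to $1/2$. We use two weaker requirements, one for single trees and one for boosting.

### 4.1 Small Gain Implies Small Covariance

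**Lemma 1** *For every node $t$ and all functions $f,\psi$ of cells,*

$$|\mathrm{Cov}_t(f,\psi)|\le\tfrac12V(\psi)\sqrt{\delta_f(t)}.$$

The target $f$ may be arbitrarily rough, and the grid size does not appear. Thus, in a node with small gain, the variation left in the histogram is nearly uncorrelated with any regular signal.

### 4.2 Logarithmic Depth Gives a Weak Learner

A *slice* of a node is the set of its cells that share one bin of one coordinate. Write $\mathrm{osc}_tf=\max_tf-\min_tf$.

**Lemma 2** *If $\mathrm{osc}_tf>0$, then $\delta_f(t)>0$. Moreover, let $t'$ be either child of an optimal cut. The slice of the other child next to the cut contains a cell $C$ with*

$$|f(C)|\ge\frac{\mathrm{osc}_tf}{2dn^d}-\max_{t'}|f|.$$

An optimal cut that removes only negligible values therefore stops right at a substantial value. In a run of such cuts, each face of the node can be used only once. Any other cut lets us pass to a smaller node that still contains a substantial value. This leads to the following bound.

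**Theorem 3** *(Weak learning) Let $r\ge2$ and $K\ge3rd^2\ln N$. For every real-valued target $f$ on the grid, the depth-$K$ regression tree $U$ satisfies*

$$\|U\|^2\ge\gamma_r\|f\|^2,\qquad\gamma_r=(8dn^d)^{-(1+2d\log_rN)}.$$

Theorem 3 is deterministic. It needs no condition on the target, no randomized cuts and no balance constraint.

## 5 GridCART: The Exact Price of Limited Depth

### 5.1 Consistency Rate of GridCART

Let $b_h$ be the smallest excess error of a classifier that is constant on cells. We begin with a standard decomposition.

**Lemma 4** *Every data-dependent classifier $T$ that is constant on cells satisfies*

$$\mathbb E R(T)-R^\star\le b_h+\sqrt{\frac1{nh^d}}+\mathbb E\big[\hat R(T)-\hat R(g)\big].$$

*For every distribution, $b_h\to0$ as $h\to0$. Under Assumption 1, $b_h\le2L\sqrt d\,h$.*

Lemma 1 controls the last term. Below, $\|\cdot\|_{\rm TV}$ is the total mass of the absolute value of a signed measure.

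**Theorem 5** *(Oracle inequality) For every distribution of $(X,Y)$, every $K\ge1$ and every bounded measurable $\psi$,*

$$\mathbb E R(T_K)-R^\star\le b_h+2\sqrt{\frac1{nh^d}}+\left\{\|\sigma-\psi Q\|_{\rm TV}+\frac{d\|\psi\|_\infty}{\sqrt{nh}}+V(\psi)\sqrt{\frac d{4\alpha K}}\right\}.$$

*The term in braces can be dropped if $K\ge d(N-1)$.*

**Corollary 6** *(Consistency rate of GridCART)*

*(i) Under Assumption 1, for every $P$ and every $K\ge d(N-1)$,*

$$\mathbb E R(T_K)-R^\star\le2L\sqrt d\,h+2\sqrt{\frac1{nh^d}}.$$

*(ii) Under Assumptions 1 and 2, for every $K\ge1$,*

$$\mathbb E R(T_K)-R^\star\le\mathcal O\left(\frac1{\sqrt K}+h+\sqrt{\frac1{nh^d}}\right).$$

*(iii) Suppose that $P\ll Q$, as holds whenever $X$ has a density. Then GridCART is consistent for every measurable $\eta$, provided that $h\to0$, $nh^d\to\infty$ and $K\to\infty$ at any speed.*

Parts (i) and (ii) together imply (1). Part (i) is elementary, because a path has at most $d(N-1)$ proper cuts. Parts (ii) and (iii) also cover shallower trees, for which the first term of (1) exceeds $N^2/d$.

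### 5.2 A Matching Lower Bound

Neither the exponent in part (ii) nor the order of the depth in part (i) can be improved, even under all the assumptions of Zheng et al.

**Theorem 7** *(Lower bound for GridCART) Let $d\ge2$ and $L,c_0>0$, let $X$ be uniform, and use the Gini index. There is $c>0$ such that, whenever $nh^{d+2}\ge c_0$ and $1\le K\le cN$, some $L$-Lipschitz $\eta$ gives*

$$\mathbb E R(T_K)-R^\star\ge c/\sqrt K.$$

On the standard grid, the worst-case excess error is therefore $\Theta(K^{-1/2})$ for $K\le cN$ and $\Theta(1/N)$ for $K\ge dN$. It falls from order $N^{-1/2}$ to order $N^{-1}$ while the depth changes by a constant factor.

## 6 Applications to Ensemble Learning

### 6.1 Grid-based Random Forests

We consider the version of GridForest in Theorem 14 of Zheng et al. (2026). Each tree uses $a_n$ samples drawn without replacement and a grid shifted at random by at most $h$ per axis. Each node searches $m$ randomly chosen coordinates, and the trees vote.

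**Corollary 8** *Under Assumption 1, for every $P$ and every $K\ge2d^2N/m$, GridForest has expected excess error $\mathcal O(h+(a_nh^d)^{-1/2})$. Under Assumptions 1 and 2, the bound holds for every $K$ with the additional term $\mathcal O(\sqrt{d/(mK)})$.*

### 6.2 Grid-based Gradient Boosting

#### 6.2.1 Consistency at Logarithmic Depth

**Theorem 9** *(Consistency rate of GridGBDT) Under Assumption 1, for every $P$, every $r\ge2$ and every $K\ge3rd^2\ln N$,*

$$\mathbb E R(\hat f_M)-R^\star\le2L\sqrt d\,h+\sqrt{\frac1{nh^d}}+2n^{d/2}e^{-\nu\gamma_rM/2}.$$

*If instead $K\ge d(N-1)$, the bound holds with last term $2(1-\nu)^M$.*

The exponential term is at most $2/n$ once $M\ge(d+2)\ln n/(\nu\gamma_r)$. Taking $r=2$ gives the minimax rate at depth $\lceil6d^2\ln N\rceil$. Taking $r$ to be a small power of $N$ makes the number of rounds polynomial. Table 1 compares the guarantees.

**Table 1** Sufficient conditions for the rate $n^{-1/(d+2)}$ with Lipschitz $\eta$ on the standard grid. Constant factors are omitted, and $\nu$ and $\varepsilon\in(0,1)$ are fixed.

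| Algorithm | Features | Depth | Rounds | Source |
|---|---|---|---|---|
| GridCART | Smooth product | $n^{4/(d+2)}$ | – | Zheng et al. (2026) |
| GridCART | Any | $n^{1/(d+2)}$, optimal | – | Corollary 6 |
| GridGBDT | Smooth product | $n^{5/(d+2)}$ | $\log n$ | Zheng et al. (2026) |
| GridGBDT | Any | $n^{1/(d+2)}$ | $\log n$ | Theorem 9 |
| GridGBDT | Any | $n^\varepsilon$ | $n^{\mathcal O(1/\varepsilon)}$ | Theorem 9 |
| GridGBDT | Any | $\log n$, optimal | $n^{\mathcal O(\log n)}$ | Theorem 9 |

Sums of trees of depth $d$ can represent every function on the grid, so one might expect constant depth to suffice. The greedy rule prevents this.

**Theorem 10** *(Lower bound for GridGBDT) Let $d\ge2$ and $L,c_0>0$, and let $X$ be uniform. There is $c>0$ such that, whenever $nh^{d+2}\ge c_0$, $K\ge1$ and $2^{14K}\le cN$, some $L$-Lipschitz $\eta$ gives*

$$\mathbb E R(\hat f_M)-R^\star\ge c\,16^{-K}\qquad\text{for all }M\text{ and all }\nu\in(0,1].$$

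In this range the error is $\Omega(N^{-2/7})$, so depth $\Theta(\log n)$ is necessary and sufficient on the standard grid. At depth $\lceil6d^2\ln N\rceil$ with uniform features, GridCART has worst-case excess error $\Theta((\log n)^{-1/2})$, whereas GridGBDT reaches $\mathcal O(n^{-1/(d+2)})$.

#### 6.2.2 Randomly Shifted Grids

Algorithm 6 of Zheng et al. (2026) draws a new shift in every round. With the square loss, it fits a regression tree $U_j$ to the cell means of the residuals $Y_i-F_{j-1}(X_i)$ on the shifted grid. It then sets $F_j=F_{j-1}+\nu U_j$, without clipping.

**Theorem 11** *Under Assumption 1, let $P$ be arbitrary, let $K\ge dN$, and let the shifts lie in $[0,h]^d$ and be independent of the data. Then $\hat f_M=\mathbb I\{F_M>1/2\}$ satisfies*

$$\mathbb E R(\hat f_M)-R^\star\le\mathcal O\left((1-\nu)^M+h+\sqrt{\frac M{nh^d}}\right).$$

*For fixed $\nu$, the choices $M=\lceil\nu^{-1}\ln n\rceil$ and $h=\Theta((\log n/n)^{1/(d+2)})$ give the rate $(\log n/n)^{1/(d+2)}$.*

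## 7 Limitations

At logarithmic depth our bound on the number of rounds is quasi-polynomial. We do not know whether polynomially many rounds suffice.

The lower bounds assume $d\ge2$ and $nh^{d+2}\ge c_0$. This includes every grid on which (1) gives the minimax rate, but not finer grids. Theorem 7 concerns the Gini index.

We do not show that GridForest improves on a single tree, and Theorem 11 loses a logarithmic factor. All results are theoretical, and the constants have not been optimized.

## 8 Conclusions

Grid-based trees attain the minimax rate for Lipschitz classification without any assumption on the feature distribution. On the standard grid, a single tree needs depth $\Theta(n^{1/(d+2)})$ and a boosted ensemble needs depth $\Theta(\log n)$. The gap arises because a single tree must resolve the signal along most of its paths, while boosting can make progress with one useful path per round.

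## Appendix A: Proofs for Section 4

For a cut $(k,s)$ of $t$, define

$$D_{k,s}=A_k\big[(f-A_kf)\,\mathbb I\{x_k\ge s\}\big]=w_Lw_R(\mu_R-\mu_L),$$

which is zero for improper cuts. Since $w_Lw_R\le1/4$,

$$\|D_{k,s}\|_t\le\tfrac12\sqrt{\delta_f(t)}.\tag{A1}$$

### Proof of Lemma 1

Because $q(\cdot\mid t)$ is a product measure, the $A_k$ are commuting orthogonal projections. Put $\psi_k=A_1\cdots A_{k-1}\psi$. Then $\psi-\mathbb E_t\psi=\sum_k(I-A_k)\psi_k$, so

$$\mathrm{Cov}_t(f,\psi)=\sum_k\mathbb E_t[(f-A_kf)\psi_k].$$

Expand $\psi_k=\beta_0+\sum_s\beta_s\mathbb I\{x_k\ge s\}$, with one cut $s$ between each pair of adjacent bins. The coefficients are functions of the other coordinates. Averaging over other coordinates does not increase the supremum of an increment, so $\sum_s\|\beta_s\|_\infty\le V_k(\psi)$.

The term $\beta_0$ is orthogonal to $f-A_kf$. Hence, by (A1),

$$\big|\mathbb E_t[(f-A_kf)\psi_k]\big|=\Big|\sum_s\mathbb E_t[\beta_sD_{k,s}]\Big|\le\tfrac12V_k(\psi)\sqrt{\delta_f(t)}.$$

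Summing over $k$ proves the lemma. □

### Proof of Lemma 2

Let $O=\mathrm{osc}_tf$ and $p=n^{-d}$. Move from a maximizer of $f$ to a minimizer by changing one coordinate at a time. Some axis-parallel line, say in direction $k$, has oscillation at least $O/d$. It contains a cell $x$ with $|f(x)-A_kf(x)|\ge O/(2d)$.

Let $\pi$ and $\pi'$ be the conditional masses in $t$ of the $k$-th bin of $x$ and of the line. Then $\pi\pi'=q(x\mid t)\ge p$. The values of $D_{k,s}$ at the two ends of this bin differ in norm by at least

$$\pi\sqrt{\pi'}\,\frac O{2d}\ge\frac{pO}{2d}.$$

One of them has norm at least $pO/(4d)$. By (A1), $\sqrt{\delta_f(t)}\ge pO/(2d)>0$. Every optimal cut therefore satisfies

$$\|\mu_L-\mu_R\|_t\ge2\sqrt{\delta_f(t)}\ge pO/d.$$

Fix an optimal cut, and assume by symmetry that $t'=t_L$. Let $f_i$ be the slices of $f$ along the cut coordinate, with masses $\pi_i$. By the variance decomposition, this cut minimizes

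$$\sum_{i\text{ left}}\pi_i\|f_i-\mu_L\|_t^2+\sum_{i\text{ right}}\pi_i\|f_i-\mu_R\|_t^2$$

among cuts on that coordinate.

The first slice $f_*$ of $t_R$ satisfies $\|f_*-\mu_R\|_t\le\|f_*-\mu_L\|_t$, which is the nearest-centroid condition of Lloyd (1982). Indeed, this is clear if $t_R$ has one slice. Otherwise, if it failed, moving $f_*$ to the left and recomputing both means would strictly reduce the sum.

It follows that $\|f_*-\mu_L\|_t\ge\frac12\|\mu_L-\mu_R\|_t\ge pO/(2d)$. Thus

$$\max|f_*|\ge\|f_*\|_t\ge\frac{pO}{2d}-\max_{t_L}|f|.\qquad\square$$

### Proof of Theorem 3

Assume $f\not\equiv0$. Let $|t|$ be the number of cells of $t$, let $B(t)=\max_t|f|$, and put $\theta=1/(8dn^d)$. Call a cell of $t$ *heavy* if $|f|\ge\theta B(t)$ there. Call $t$ *settled* if $\mathrm{osc}_tf\le B(t)/2$. A settled node has $|\mathbb E_tf|\ge B(t)/2$.

We follow a path from the root of the fully grown tree until it reaches a settled node. At an unsettled node $t$, let $t'$ be a child with the fewest cells, and make one of three moves.

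1. If $|t'|>|t|/r$, go to a child containing a maximizer of $|f|$. Then $B$ is unchanged, and the cell count is multiplied by at most $1-1/r$.
2. If $|t'|\le|t|/r$ and $t'$ contains a heavy cell of $t$, go to $t'$. Then $B$ is multiplied by at least $\theta$, and the cell count by at most $1/r\le1-1/r$.
3. Otherwise, go to the other child.

We claim that at most $2d$ consecutive moves have type 3. Such a move preserves $B$ and all heavy cells. Consider the $2d$ faces of the node, that is, its first and last slices in each coordinate. A face that contains a heavy cell keeps it. The face on the removed side contained none before the move. Afterwards, by Lemma 2, it contains a cell with

$$|f|\ge\frac{B}{4dn^d}-\theta B=\theta B.$$

The number of faces containing a heavy cell thus increases strictly, which proves the claim.

Suppose that an unsettled node is reached after $a$ moves of types 1 and 2. It has at least two cells, so $2\le N^de^{-a/r}$. Since $r\ln2>1$, this gives $a+1\le rd\ln N$. Its depth is at most

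$$(2d+1)a+2d<3d(a+1)\le K.$$

Every unsettled node on the path is therefore split in the depth-$K$ tree, and the path ends at a settled node $t$ of that tree.

There are at most $d\log_rN$ moves of type 2, so $B(t)\ge\theta^{d\log_rN}\max|f|$. As $t$ is a union of leaves, Jensen's inequality gives

$$\|U\|^2\ge q(t)(\mathbb E_tf)^2\ge\frac{n^{-d}}4\,\theta^{2d\log_rN}\|f\|^2\ge\gamma_r\|f\|^2.\qquad\square$$

## Appendix B: Upper Bounds for GridCART and GridForest

Let $\Xi=\sum_C|\hat\sigma(C)-\sigma(C)|$, where the sum is over all cells. By Cauchy–Schwarz,

$$\mathbb E\,\Xi\le\sum_C\sqrt{P(C)/n}\le\sqrt{N^d/n}.\tag{B1}$$

### Proof of Lemma 4

Let $f^\circ$ attain $b_h$. The classifier $g$ maximizes $\int f\,d\hat\sigma$ among classifiers constant on cells. Therefore

$$R(T)-R(f^\circ)=\int(f^\circ-T)\,d\sigma\le\Xi+\int(g-T)\,d\hat\sigma=\Xi+\hat R(T)-\hat R(g).$$

Together with (B1), this proves the inequality.

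For any function $F$, the classifier $\mathbb I\{F>1/2\}$ has excess error at most $2\mathbb E|F(X)-\eta(X)|$ (Devroye et al., 1996, Theorem 2.2). Let $\eta'$ be $L'$-Lipschitz, and let $F$ take on each cell the value of $\eta'$ at its center. Then

$$b_h\le2\mathbb E|\eta(X)-\eta'(X)|+2L'\sqrt d\,h.$$

Both claims on $b_h$ follow, since Lipschitz functions are dense in $L^1(P)$. □

### Proof of Theorem 5

Splitting a leaf whose samples share one label does not change the training error. To bound that error, we may therefore assume that every leaf of positive $q$-mass is split at every level. Let $\mathcal L_i$ be the set of such leaves at level $i$. Majority voting gives

$$\epsilon_i:=\hat R(T_i)-\hat R(g)=\sum_{t\in\mathcal L_i}\Big[\int_tg\,d\hat\sigma-\max\{\hat\sigma(t),0\}\Big].\tag{B2}$$

This sequence is nonincreasing. Each summand is at most the fraction of samples in $t$, and it vanishes if $g$ is constant on $t$.

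**Step I: Deep trees.** If $g$ is not constant on a node, then (2) and Lemma 2 show that all cuts above it are proper. Each proper cut lowers the total number of bins over the $d$ sides of a node. After $d(N-1)$ of them, only one cell is left. Hence $\epsilon_K=0$ for $K\ge d(N-1)$, and Lemma 4 gives the last claim of the theorem.

**Step II: Some level has small gain.** Consider the potential

$$\sum_{t\in\mathcal L_i}q(t)\sum_{k=1}^d\mathbb E_tG(A_kg)\in[0,d].$$

A cut on coordinate $k$ leaves the contributions of the other coordinates unchanged, because it divides no line in those directions. It lowers the potential by $q(t)$ times its gain (2). Writing $\Delta_i=\sum_{t\in\mathcal L_i}q(t)\delta_g(t)$, we obtain

$$\sum_{i=0}^{K-1}\Delta_i\le d/\alpha.\tag{B3}$$

**Step III: From gain to error.** Let $\bar\psi(C)=\mathbb E_Q[\psi\mid C]$ if $Q(C)>0$, and let $\bar\psi(C)=0$ otherwise. Almost surely, every cell of positive $q$-mass has positive $Q$-mass.

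On these cells, $V_k(\bar\psi)\le V_k(\psi)$. To see this, take a sum from Definition 1 for $\bar\psi$. Draw points $s_i$ and $y_i$ independently from the marginals of $Q$, conditioned on the corresponding bins. Since $Q$ is a product measure, the sum is at most $\mathbb E\sum_i|\psi(s_{i+1},y_i)-\psi(s_i,y_i)|$.

Put $W=\sum_C|\hat\sigma(C)-\bar\psi(C)q(C)|$. For $i<K$, the bounds $0\le\mathbb E_tg\le1$, Lemma 1 and Jensen's inequality give

$$\epsilon_K\le\epsilon_i\le\sum_{t\in\mathcal L_i}\int_t(g-\mathbb E_tg)\,d\hat\sigma\le W+\sum_{t\in\mathcal L_i}q(t)\,\mathrm{Cov}_t(g,\bar\psi)\le W+\tfrac12V(\psi)\sqrt{\Delta_i}.\tag{B4}$$

By (B3), some $i<K$ has $\Delta_i\le d/(\alpha K)$. Moreover,

$$W\le\Xi+\|\sigma-\psi Q\|_{\rm TV}+\|\psi\|_\infty\sum_C|q(C)-Q(C)|.$$

The $L^1$ distance between two product measures is at most the sum of the distances between their marginals. As in (B1), the last sum therefore has expectation at most $d\sqrt{N/n}$. Lemma 4 completes the proof. □

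### Proof of Corollary 6

Part (i) follows from Theorem 5 and the bound on $b_h$.

For (ii), take $\psi=(2\eta-1)\lambda$. Then $\sigma=\psi Q$ and $V(\psi)\le V(\lambda)+2dL\|\lambda\|_\infty$.

For (iii), note that $\sigma\ll Q$. For any $\varepsilon>0$, some Lipschitz $\psi$ satisfies $\|\sigma-\psi Q\|_{\rm TV}\le\varepsilon$. With this $\psi$ fixed, all other terms in Theorem 5 tend to zero. Finally, if $X$ has a density, then all marginal densities are positive $P$-almost surely, so $P\ll Q$. □

### Proof of Corollary 8

The excess error of a majority vote is at most twice the mean excess error of its members (Zheng et al., 2026, Lemma 12). It suffices to treat one tree. Condition on its shift and its subsample indices. The grid has at most $N+1$ bins per axis, each of length at most $h$. Lemma 4 and (B4) apply with $a_n$ samples and at most $(N+1)^d$ cells.

At each node, a coordinate attaining $\delta_g(t)$ is offered with conditional probability at least $m/d$. A path has at most $dN$ proper cuts. For $K\ge2d^2N/m$, the probability that $g$ is not constant on the leaf of a given sample is thus at most

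$$\Pr[\mathrm{Bin}(K,m/d)<dN]\le e^{-dN/4},$$

by Chernoff's inequality. Then (B2) gives $\mathbb E\epsilon_K\le e^{-dN/4}=\mathcal O(h)$.

For general $K$, the conditional expected gain at $t$ is at least $(m/d)\alpha\delta_g(t)$. So (B3) becomes $\sum_{i<K}\mathbb E\Delta_i\le d^2/(m\alpha)$. Taking expectations in (B4) with $\psi=(2\eta-1)\lambda$ proves the second claim. □

## Appendix C: Upper Bounds for GridGBDT

### Proof of Theorem 9

Clipping does not increase the distance to $\hat\eta\in[0,1]$, and $U_j$ is an orthogonal projection of $\rho_j$. By Theorem 3,

$$\|\rho_{j+1}\|^2\le\|\rho_j-\nu U_j\|^2=\|\rho_j\|^2-\nu(2-\nu)\|U_j\|^2\le(1-\nu\gamma_r)\|\rho_j\|^2.$$

We have $\|\rho_1\|\le1$, and every occupied cell has $q$-mass at least $n^{-d}$. Hence $|\hat\eta-F_M|\le n^{d/2}e^{-\nu\gamma_rM/2}$ at every sample.

If $K\ge d(N-1)$, Step I of Appendix B shows that $U_j=\rho_j$ on all cells of positive mass. In that case $|\hat\eta-F_M|\le(1-\nu)^M$ at every sample.

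Wherever $\hat f_M\ne g$, we have $|2\hat\eta-1|\le2|\hat\eta-F_M|$. Therefore

$$\hat R(\hat f_M)-\hat R(g)\le2\max_i|\hat\eta(X_i)-F_M(X_i)|,$$

and Lemma 4 gives both claims. □

### Proof of Theorem 11

Condition on the shifts. Identify functions with their values at the samples, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Let $\Pi_j$ be the orthogonal projection onto functions constant on the cells of grid $j$. Let $\Pi_0$ be the projection onto constants.

Since $K\ge dN$, each tree reproduces its target at the samples. Thus $Y-F_M=SY$, where

$$S=(I-\nu\Pi_M)\cdots(I-\nu\Pi_1)(I-\Pi_0).$$

Equivalently, $F_M-\eta=(I-S)(Y-\eta)-S\eta$.

**Variance.** The sum $\mathcal V$ of the $M$ spaces of grid functions has dimension at most $J=M(N+1)^d$. The matrix $I-S$ does not depend on the labels. It has rank at most $J$ and operator norm at most 2. Given the features, the labels are independent with variances at most $1/4$, so

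$$\mathbb E\|(I-S)(Y-\eta)\|_n^2\le J/n.$$

**Bias.** Put $f=(I-\Pi_0)\eta$. Then $\|f\|_n\le1$ and $\|f-\Pi_jf\|_n\le L\sqrt d\,h$ for $j\ge1$. Write $(I-\nu\Pi_j)\cdots(I-\nu\Pi_1)f=(1-\nu)^jf+z_j$. We have $z_0=0$ and

$$z_j=(I-\nu\Pi_j)z_{j-1}+\nu(1-\nu)^{j-1}(f-\Pi_jf).$$

Summing the geometric series gives $\|z_M\|_n\le L\sqrt d\,h$. Hence $\|S\eta\|_n\le(1-\nu)^M+L\sqrt d\,h$.

**Generalization.** Let $f^\star$ be the Bayes classifier. The excess error of a classifier $\varphi$ is the $P$-mean of $\ell_\varphi=(2\eta-1)(f^\star-\varphi)$. The sample mean of $\ell_{\hat f_M}$ is at most $2\|F_M-\eta\|_n$.

We use two standard facts (Boucheron et al., 2005, Section 3). The positivity sets of a $J$-dimensional function space have VC dimension at most $J$. A class of VC dimension at most $J$ has Rademacher average $\mathcal O(\sqrt{J/n})$.

Now $F_M-1/2\in\mathcal V$ and $|2\eta-1|\le1$. By symmetrization and contraction, the $P$-mean and the sample mean of $\ell_{\hat f_M}$ differ by $\mathcal O(\sqrt{J/n})$ in expectation. Adding the three bounds proves the theorem. □

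## Appendix D: Proofs of the Lower Bounds

Constants in this appendix depend only on $d,L,c_0$. Both theorems assume conditions that force $N\ge1/c$, so we may take $N$ large by taking $c$ small. Put $L_0=\min\{L,1\}$ and $\tau=n/N^d\ge c_0N^2$.

The *score* of a cut is $\sqrt{\delta_f(t,k,s)}$. It is a seminorm in $f$ and is at most $\|f\|_t$. A *slab* is a node that restricts only the first coordinate.

A *block of size $u$* consists of two adjacent *stripes* of $u$ bins each. On the first stripe, let $\phi$ be $L_0$ times the distance to the nearer end of the stripe. On the second, let $\phi$ be the negative of that quantity. Any sequence of blocks, padded with zeros, defines an $L_0$-Lipschitz function $\phi$. The mean of $|\phi|$ is $L_0u/(4N)$ on a stripe, and at least $L_0/(4N)$ on each of its bins. We write $\bar\phi$ for the bin averages of $\phi$.

Let $\mathcal E$ be the event that all marginal bin frequencies lie within a factor $1\pm1/N$ of $1/N$. Since $d\ge2$, Chernoff's inequality gives

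$$\Pr[\mathcal E^c]\le2dNe^{-n/(3N^3)}\le2dNe^{-c_0N/3}.$$

On $\mathcal E$, replacing $q$ by uniform weights multiplies every conditional mass by $1+\mathcal O(1/N)$. For a target bounded by 1, it therefore changes every score by $\mathcal O(1/N)$.

### Proof of Theorem 7

**Step I: Construction.** Let $\Phi$ be the standard normal distribution function. Set

$$c_1=\Phi(L_0\sqrt{c_0}/4)-\tfrac12,\qquad\kappa=(c_1/288)^2,\qquad\Lambda=(48/c_1)^2,$$

$$u=\lfloor\kappa N/K\rfloor,\qquad v=\lfloor c_1\sqrt{uN}/144\rfloor.$$

Both $u$ and $v$ are at most $N/16$. Both are as large as we wish when $c$ is small.

Measure positions in bins. Starting from 0, place blocks of size $u$ until position $N/4$ is reached or passed. Then place as many blocks of size $v$ as fit before $3N/4$, and set $\phi=0$ afterwards. The blocks of size $v$ cover at least $N/4$ bins. Define $\eta(x)=(1+\phi(x_1))/2$.

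With the Gini index, GridCART maximizes the score of $z=2g-1$.

**Step II: Removing the noise.** First suppose that the sample size is Poisson with mean $n$, so that the cells are independent. In a cell whose first bin is $i$, let $H$ be the number of positive labels minus the number of negative labels. It has mean $\tau\bar\phi(i)$ and variance $\tau$. Define $\zeta(i)=\mathbb E\,\mathrm{sign}(H)$, which is an odd function of $\bar\phi(i)$.

The variable $H$ is a sum of $\lceil\tau\rceil$ i.i.d. compound Poisson variables with variance in $[1/2,1]$ and bounded third moment. The Berry–Esseen theorem gives

$$\Pr[H=0]=\mathcal O(1/N),\qquad\zeta(i)=2\Phi(\sqrt\tau\,\bar\phi(i))-1+\mathcal O(1/N).$$

On every stripe, $\zeta$ thus has the sign of $\phi$ and satisfies $c_1\le|\zeta|\le1$. It sums to zero over every block. The Poisson expectation $\bar z$ of $z$ satisfies $|\bar z-\zeta|=\mathcal O(1/N)$.

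Let $\xi$ equal $z-\bar z$, except that it is set to zero on one fixed cell. Fix a slab with at least $N/2$ bins, a direction, and an interval of $j$ of its bins in that direction. The slab contains $\ell'\ge N/2$ lines in that direction, because $d\ge2$.

The sums $S_y$ of $\xi$ over the interval, one for each line $y$, are independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy $j$, so $\mathbb E\exp(S_y^2/(4j))\le\sqrt2$. Markov's inequality gives

$$\Pr\Big[\frac1{\ell'}\sum_yS_y^2>4j\Big]\le(\sqrt2/e)^{\ell'}\le e^{-N/4}.$$

There are at most $dN^4$ such events.

The actual sample is the Poisson sample conditioned on having size $n$. These events do not involve the fixed cell, so conditioning multiplies their probabilities by at most

$$\frac{\max_i\Pr[\mathrm{Poi}(\tau)=i]}{\Pr[\mathrm{Poi}(n)=n]}\le\frac{\tau^{-1/2}}{(e\sqrt n)^{-1}}=eN^{d/2}.$$

For large $N$, with probability at least $1/2$, the event $\mathcal E$ holds and none of these events occurs. We work on this outcome from now on.

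Restoring the fixed cell changes each sum by at most 2. So the root mean square over lines of a sum of $z-\bar z$ over $j$ bins is at most $4\sqrt j$. Consider a cut whose shorter side has $j$ bins. With uniform weights, its score for $z-\bar z$ is at most $\sqrt{2j/N}\cdot8/\sqrt j$.

Call the score for $\zeta$ with uniform weights the *ideal score*. We have shown that, on all slabs with at least $N/2$ bins,

$$|\text{actual score}-\text{ideal score}|\le C/\sqrt N,\tag{D1}$$

where $C$ does not depend on $u$ or $v$.

**Step III: The central node receives only end cuts.** Let $Z(i)=\sum_{i'\le i}\zeta(i')$. Then $0\le Z\le u$ at positions outside $(N/4,3N/4)$, and $0\le Z\le\max\{u,v\}$ everywhere.

Consider a slab whose interval $I$ of $\ell$ bins covers the positions $[N/8,7N/8]$. Cuts on coordinates other than the first have ideal score zero. A cut on the first coordinate, with shorter side $J$ of $j$ bins, has ideal score

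$$\frac{|\zeta(J)-(j/\ell)\zeta(I)|}{\sqrt{j(\ell-j)}},$$

where $\zeta(J)$ is the sum of $\zeta$ over $J$. Here $|\zeta(I)|\le u$ and $\ell-j\ge N/4$. Put $\omega=u/N\le\kappa$. We compare three kinds of cuts.

- *A good end cut.* The first $2u$ bins of $I$ contain a whole stripe of size $u$. Some initial segment $J$ with $j\le2u$ therefore has $|\zeta(J)|\ge c_1u/2$. Its ideal score is at least
$$\frac{c_1u/2-4\omega u}{\sqrt{2uN}}\ge\frac{c_1\sqrt\omega}6.$$
- *Cuts outside $(N/4,3N/4)$ with $j\ge\Lambda u$.* Their ideal score is at most
$$\frac{2u}{\sqrt{\Lambda uN/4}}=\frac{c_1\sqrt\omega}{12}.$$
- *Cuts inside $(N/4,3N/4)$.* These have $j\ge N/8$, so their ideal score is at most
$$\frac{6(v+2u)}N\le\Big(\frac{c_1}{24}+12\sqrt\kappa\Big)\sqrt\omega=\frac{c_1\sqrt\omega}{12}.$$

For small $c$, the integer $u$ is large enough that $c_1\sqrt\omega/12>2C/\sqrt N$. By (D1), the chosen cut then removes fewer than $\Lambda u$ bins from one end of $I$.

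Since $K\Lambda u\le\Lambda\kappa N=N/36$, the argument applies at all $K$ levels along the path of larger children. So $[1/8,7/8]\times[0,1]^{d-1}$ lies in a single leaf. This remains true if growth stops early.

**Step IV: The error.** That leaf contains all blocks of size $v$, and its label is wrong on one stripe of each. The excess error is therefore at least

$$\frac18\cdot\frac{L_0v}{4N}=\Omega(K^{-1/2})$$

with probability at least $1/2$. □

### Proof of Theorem 10

**Step I: Construction.** Let $u=\lfloor10^{-4}16^{-K}N\rfloor$ and $\omega=u/N$. For small $c$ we have $u\ge1$, so $\omega=\Theta(16^{-K})$. Fill $[0,1]$ with as many blocks of size $u$ as fit, and pad with zeros. The blocks cover at least half of the interval, so

$$\|\bar\phi\|_2\ge\|\phi\|_1\ge L_0\omega/8.$$

Define $\eta(x)=\frac12+\frac12x_1\phi(x_2)$, which is $L$-Lipschitz. Let $f$ be the cell average of $\eta-1/2$.

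Every classifier that depends only on $x_1$ has excess error $\|\phi\|_1/4=\Omega(16^{-K})$. We show that, with probability at least $1/2$, no tree ever cuts another coordinate.

By Chernoff's inequality, a cell has fewer than $\tau/2$ samples with probability at most $e^{-\tau/8}$. Given at least that many, Hoeffding's inequality shows that its mean label is off by more than $N^{-1/2}$ with probability at most $2e^{-c_0N}$. The same bound holds for the overall mean $F_0$. For large $N$, with probability at least $1/2$, the event $\mathcal E$ holds together with

$$\max|\hat\eta-\tfrac12-f|\le N^{-1/2},\qquad|F_0-\tfrac12|\le N^{-1/2}.$$

We work on this outcome. Let $\bar\eta$ be the $q$-average of $\hat\eta$ over coordinates $2,\dots,d$. It is a $[0,1]$-valued function of $x_1$, and $\max|\bar\eta-1/2|=\mathcal O(N^{-1/2})$.

We prove by induction that $F_j$ depends only on $x_1$ and that $\|\bar\eta-F_j\|\le\|\bar\eta-F_0\|$. Both statements hold for $j=0$. Suppose that they hold for $j-1$.

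**Step II: The next tree cuts only the first coordinate.** The induction hypothesis gives $\|\rho_j-f\|=\mathcal O(N^{-1/2})$, with a constant independent of $j$ and $\nu$. A slab of width $a\ge4^{-K}$ has $q$-mass at least $a/2$. On such a slab, every actual score is therefore within $\mathcal O(2^KN^{-1/2})$ of the score for $f$ with uniform weights. We again call the latter the ideal score.

Put $\beta=a\|\bar\phi\|_2/4$, so that $\beta=\Omega(64^{-K})$. The ideal scores are as follows.

- On the first coordinate, $\mu_R-\mu_L=a\bar\phi/4$, so the ideal score is $\beta\sqrt{w_Lw_R}$. The slab has at least two bins, and its most central cut scores at least $\beta\sqrt{2/9}>0.47\beta$. A cut that leaves a child of width below $a/4$ scores less than $\beta\sqrt3/4<0.44\beta$.
- On the second coordinate, $|\int_0^s\phi|\le\min\{s,1-s,\omega\}L_0\omega/2$. Using $\sqrt\omega\le a/100$, the ideal score is at most
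$$\frac{|\int_0^s\phi|}{2\sqrt{s(1-s)}}\le L_0\omega^{3/2}\le8\sqrt\omega\,\|\bar\phi\|_2\le0.32\beta.$$
- On the remaining coordinates, the ideal score is zero.

The error in the scores, divided by $\beta$, is $\mathcal O(128^KN^{-1/2})=\mathcal O(\sqrt c)$. For small $c$ this is below $0.01$. The chosen cut is then on the first coordinate, and both children have width at least $a/4$. Starting from the root, this applies at all $K$ levels. Hence every leaf of $U_j$ is a slab.

**Step III: Closing the induction.** On a slab, $\mathbb E_t\rho_j=\mathbb E_t(\bar\eta-F_{j-1})$. So $U_j$ depends only on $x_1$ and is an orthogonal projection of $\bar\eta-F_{j-1}$. Neither adding $\nu U_j$ nor clipping increases the distance to $\bar\eta$. This completes the induction, and $\hat f_M$ depends only on $x_1$ for every $M$. □
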